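\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof for the Alternating Direction Method of Multipliers with Variable Metric Indefinite Proximal Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of global convergence for the variable metric indefinite proximal ADMM of Gu and Yamashita. Their conditions imply that the indefinite proximal matrices become an ordinary positive semidefinite variable metric after one fixed shift. With this shift, a single estimate of the cross term yields a contraction inequality, and convergence follows directly. The original theorem needs a correction in a boundary case, where the iterates can oscillate. We prove the theorem for exactly those choices of the matrices for which it is true. We also show that, under the original conditions alone, the midpoints of consecutive iterates always converge to a KKT point.
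\end{abstract}

\textbf{Keywords:} alternating direction method of multipliers, indefinite proximal term, variable metric, global convergence, convex optimization

\section{Introduction}

Let $f,g\colon\R^n\to\R\cup\{\infty\}$ be closed proper convex functions, let $A,B\in\R^{m\times n}$, and let $b\in\R^m$. Our subject is the problem
\begin{equation}\label{cp}
\min\,\{f(x)+g(y)\mid Ax+By=b\}.
\end{equation}
For a penalty parameter $\beta>0$, its augmented Lagrangian is
\[
\mathcal L_\beta(x,y,\la)=f(x)+g(y)-\ip{\la}{Ax+By-b}+\tfrac\beta2\|Ax+By-b\|^2 .
\]
We write $\|z\|_X^2=z^\top Xz$ for every symmetric matrix $X$, semidefinite or not. Given symmetric matrices $S,T_0,T_1,\dots$, the variable metric indefinite proximal ADMM (VMIP-ADMM) computes $w^k=(x^k,y^k,\la^k)$ by
\begin{equation}\label{admm}
\left\{
\begin{aligned}
x^{k+1}&=\arg\min_x\ \mathcal L_\beta(x,y^k,\la^k)+\tfrac12\|x-x^k\|_S^2,\\
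y^{k+1}&=\arg\min_y\ \mathcal L_\beta(x^{k+1},y,\la^k)+\tfrac12\|y-y^k\|_{T_k}^2,\\
\la^{k+1}&=\la^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}
\right.
\end{equation}

Without proximal terms, this is the classical ADMM \cite{GM76,GM75}. He et al.\ \cite{HLHY} treated varying positive definite terms, and Fazel et al.\ \cite{FPST} treated fixed semidefinite ones. Li, Sun and Toh \cite{LST} proved convergence with indefinite terms. He, Ma and Yuan \cite{HMY} showed that one may take $S=0$ and $T_k\equiv\tau rI-\beta B^\top B$, where $r>\beta\|B^\top B\|$ and $\tau>3/4$. Gu, Jiang and Han \cite{GJH} handled a general fixed indefinite matrix by writing it as a difference of two semidefinite matrices.

Gu and Yamashita \cite{GY} carried this splitting over to variable matrices. Their main theorem \cite[Theorem 2.9]{GY} states that $\{w^k\}$ converges to a KKT point under Condition~\ref{cond} below. Its proof uses seven lemmas and six auxiliary matrix sequences, and it combines two different bounds on one cross term. After boundedness is established, the remaining steps are referred to \cite{GYbfgs}.

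We give a complete proof with two short lemmas. Let $\Sigma_f$ and $\Sigma_g$ be the monotonicity matrices of $\partial f$ and $\partial g$, as in \eqref{mono}. The proof is built on the shifted matrix
\begin{equation}\label{R}
R_k=T_k+\tfrac12\Sigma_g+\tfrac\beta4B^\top B .
\end{equation}
The first lemma shows that $R_k$ is positive semidefinite and varies summably. After that, the given splitting of $T_k$ plays no part. The second lemma is a contraction inequality, for which the cross term is bounded only once and no parameter has to be tuned. It measures the step in $y$ by $R_k$ itself, which makes the passage to the limit immediate.

One correction is unavoidable: as printed, \cite[Theorem 2.9]{GY} is false in a boundary case (Example~\ref{ex}). For matrices satisfying Condition~\ref{cond}, we establish the following.
\begin{itemize}
\item The sequence $\{w^k\}$ converges to a KKT point if
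\begin{equation}\label{N}
S+\tfrac12\Sigma_f+\beta A^\top A\succ0
\quad\text{and}\quad
T_0+\tfrac12\Sigma_g+\beta B^\top B\succ0
\end{equation}
(Theorem~\ref{main}). Condition~\ref{cond} already contains these inequalities without the factors $\frac12$.
\item If \eqref{N} fails, then the method fails to converge on a quadratic problem with the same matrices (Proposition~\ref{sharp}). Thus \eqref{N} excludes no choice of matrices for which the original statement holds.
\item With or without \eqref{N}, the midpoints $\frac12(w^k+w^{k+1})$ converge to a KKT point (Theorem~\ref{mid}).
\end{itemize}

Several ingredients come from earlier work. Comparing an iterate with a solution and with the previous iterate is the classical route to ADMM convergence; see \cite{Boyd,FPST}. The gain of $\frac12\Sigma_f$ and $\frac12\Sigma_g$ from the parallelogram law appears in \cite{GJH,LST}. The idea of applying monotonicity to only half of the usual cross term is due to \cite{HMY}, and our energy has the same general form as those in \cite{GY,HMY}. The final step is a standard variable metric quasi-Fej\'er argument; see \cite{CV}.

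The closest precedent for \eqref{R} is the work of Ma, Cai, Jiang and Han \cite{MCJH} on the preconditioned primal--dual hybrid gradient method, a special case of \eqref{admm} with fixed matrices. Their tight convergence condition amounts to $R_0\succ0$. They prove its sufficiency by constructing a splitting from an eigenvalue decomposition and invoking the theorem of \cite{GJH}. That theorem, as stated in \cite[Lemma 2.3]{MCJH}, assumes the first inequality in \eqref{N}. Direct analyses of the primal--dual method with fixed scalar step sizes are given in \cite{BUG,LY}, and \cite{BUG} completes a square similar to ours. What we add is the reduction of Condition~\ref{cond} to properties of $R_k$, the resulting direct proof for variable matrices, and the treatment of the boundary case.

Section~\ref{sec:conv} contains the entire convergence proof. Section~\ref{sec:bdry}, which that proof does not use, deals with the boundary case and checks \eqref{N} for the usual proximal terms. Section~\ref{sec:concl} concludes.

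\section{Global convergence of VMIP-ADMM}\label{sec:conv}

We record the optimality conditions and the hypotheses, prove the two lemmas, and then deduce convergence.

\subsection{Optimality conditions}

Let $\Omega^*$ be the set of KKT points of \eqref{cp}, that is, of points $w^*=(x^*,y^*,\la^*)$ with
\begin{equation}\label{kkt}
A^\top\la^*\in\partial f(x^*),\qquad B^\top\la^*\in\partial g(y^*),\qquad Ax^*+By^*=b .
\end{equation}
As in \cite{GY}, the following is a standing assumption.

\begin{assumption}
Problem \eqref{cp} has a KKT point.
\end{assumption}

Write $\Delta w^k=w^{k+1}-w^k$, and similarly for the components. If $z$ minimizes $h+\varphi$, with $h$ proper convex and $\varphi$ differentiable, then $-\nabla\varphi(z)\in\partial h(z)$. Hence \eqref{admm} gives
\begin{subequations}\label{opt}
\begin{align}
A^\top(\la^{k+1}+\beta B\Delta y^k)-S\Delta x^k&\in\partial f(x^{k+1}),\label{optx}\\
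B^\top\la^{k+1}-T_k\Delta y^k&\in\partial g(y^{k+1}),\label{opty}\\
Ax^{k+1}+By^{k+1}-b&=-\tfrac1\beta\Delta\la^k.\label{optl}
\end{align}
\end{subequations}

\subsection{Notation and conditions on the proximal matrices}

Fix matrices $\Sigma_f,\Sigma_g\succeq0$, possibly zero, such that
\begin{equation}\label{mono}
\ip{\xi-\xi'}{x-x'}\ge\|x-x'\|_{\Sigma_f}^2,\qquad
\ip{\eta-\eta'}{y-y'}\ge\|y-y'\|_{\Sigma_g}^2
\end{equation}
whenever $\xi\in\partial f(x)$, $\xi'\in\partial f(x')$, $\eta\in\partial g(y)$ and $\eta'\in\partial g(y')$. The hypotheses of Gu and Yamashita are as follows, with the convention $\gamma_{-1}=0$.

\begin{condition}[{\cite[Condition 2.1]{GY}}]\label{cond}
There are matrices $T_+^k\succeq0$ and $T_-\succeq0$, numbers $\gamma_k\ge0$ with $\sum_k\gamma_k<\infty$, and $c\in(0,\frac12)$ such that, for all $k\ge0$,
\begin{itemize}
\item[(a)] $S+\frac12\Sigma_f\succeq0$;
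\item[(b)] $S+\Sigma_f+\beta A^\top A\succ0$;
\item[(c)] $T_k=T_+^k-T_-$;
\item[(d)] $T_k+\Sigma_g+\beta B^\top B\succ0$;
\item[(e)] $(1+\gamma_k)^{-1}T_+^k\preceq T_+^{k+1}\preceq(1+\gamma_k)T_+^k$;
\item[(f)] $T_{k+1}+\Sigma_g+\beta B^\top B\preceq(1+\gamma_k)(T_k+\Sigma_g+\beta B^\top B)$;
\item[(g)] $T_k+\frac32\Sigma_g-\frac{\gamma_{k-1}}2T_+^k-2T_-+(\frac34-\frac c2)\beta B^\top B\succeq0$.
\end{itemize}
\end{condition}

We will not need (f). Besides $R_k$ from \eqref{R}, we use the matrices
\begin{align*}
Q&=S+\tfrac12\Sigma_f, & W_k&=T_k+\Sigma_g+\tfrac\beta2B^\top B,\\
\Sigma&=\diag(\Sigma_f,\Sigma_g,0), & G_k&=\diag\bigl(S+\Sigma_f,\ T_k+\Sigma_g+\beta B^\top B,\ \tfrac1\beta I\bigr).
\end{align*}
Put $\rho_k=1+\frac32\gamma_k$ and $p_k=\prod_{j<k}\rho_j$, so that $p_0=1$. Since $\{\gamma_k\}$ is summable, $p_k$ increases to a finite limit $p$.

\subsection{Two lemmas for the convergence analysis}

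The first lemma extracts all that we need from (c), (e) and (g).

\begin{lemma}\label{shift}
Under Condition~\ref{cond},
\begin{equation}\label{Rpos}
R_k\succeq\tfrac23T_+^k+\tfrac c6\beta B^\top B\succeq0 .
\end{equation}
Moreover, each of the sequences $X_k=R_k$, $W_k$, $G_k$ is positive semidefinite and satisfies
\begin{equation}\label{var}
\rho_k^{-1}X_k\preceq X_{k+1}\preceq\rho_kX_k,
\qquad\text{and hence}\qquad
p^{-1}X_0\preceq X_k\preceq pX_0 .
\end{equation}
\end{lemma}

\begin{proof}
Substituting $T_-=T_+^k-T_k$ turns (g) into $3R_k\succeq(2+\frac{\gamma_{k-1}}2)T_+^k+\frac c2\beta B^\top B$, which gives \eqref{Rpos}. By (e) and \eqref{Rpos},
\[
R_{k+1}-R_k=T_+^{k+1}-T_+^k\preceq\gamma_kT_+^k\preceq\tfrac32\gamma_kR_k,
\]
and likewise $R_k-R_{k+1}\preceq\frac32\gamma_kR_{k+1}$. This is \eqref{var} for $R_k$. The matrices $W_k$ and $G_k$ arise from $R_k$ and $\diag(0,R_k,0)$ by adding fixed positive semidefinite matrices (for $G_k$, use (a)), and this preserves \eqref{var}.
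\end{proof}

For the contraction inequality, set $\bar w^k=\frac12(w^k+w^{k+1})$ and $q^k=\Delta\la^k+\frac\beta2B\Delta y^k$. For $w^*\in\Omega^*$, define
\begin{align*}
E_k(w^*)&=\|w^{k+1}-w^*\|_{G_k}^2+\tfrac12\|\Delta y^k\|_{W_k}^2,\\
D_k(w^*)&=\|\Delta x^k\|_Q^2+\|\Delta y^k\|_{R_k}^2+\tfrac1\beta\|q^k\|^2+2\|\bar w^k-w^*\|_\Sigma^2 .
\end{align*}
Every term here is nonnegative. We omit the argument $w^*$ when it is fixed.

\begin{lemma}\label{contr}
Let $\{w^k\}$ be generated by \eqref{admm} under Condition~\ref{cond}, and let $w^*\in\Omega^*$. Then
\begin{equation}\label{key}
E_k+D_k\le\rho_{k-1}E_{k-1}\qquad(k\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Put $e^k=w^k-w^*$ and write $e^{k+1}=(e_x,e_y,e_\la)$. Apply \eqref{mono} to \eqref{optx}, \eqref{opty} and \eqref{kkt}, and then substitute $Ae_x=-\frac1\beta\Delta\la^k-Be_y$ from \eqref{optl}:
\begin{align*}
\|e^{k+1}\|_\Sigma^2
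&\le\ip{Ae_x+Be_y}{e_\la}+\beta\ip{Ae_x}{B\Delta y^k}-\ip{e_x}{S\Delta x^k}-\ip{e_y}{T_k\Delta y^k}\\
&=-\ip{e^{k+1}}{(G_k-\Sigma)\Delta w^k}-\ip{\Delta\la^k}{B\Delta y^k}.
\end{align*}
Now use $2\ip{e^{k+1}}{X\Delta w^k}=\|e^{k+1}\|_X^2-\|e^k\|_X^2+\|\Delta w^k\|_X^2$ with $X=G_k-\Sigma$, followed by the parallelogram law for $\Sigma$. We obtain
\begin{align}
\|e^k\|_{G_k}^2-\|e^{k+1}\|_{G_k}^2
&\ge\|e^k\|_\Sigma^2+\|e^{k+1}\|_\Sigma^2+\|\Delta w^k\|_{G_k-\Sigma}^2+2\ip{\Delta\la^k}{B\Delta y^k}\nonumber\\
&=2\|\bar w^k-w^*\|_\Sigma^2+\|\Delta w^k\|_{G_k-\Sigma/2}^2+2\ip{\Delta\la^k}{B\Delta y^k}\nonumber\\
&=D_k+\ip{q^k}{B\Delta y^k}.\label{one}
\end{align}
The last equality holds because $G_k-\frac12\Sigma=\diag(Q,\,R_k+\frac34\beta B^\top B,\,\frac1\beta I)$ and
\[
\tfrac1\beta\|\Delta\la^k\|^2+2\ip{\Delta\la^k}{B\Delta y^k}+\tfrac34\beta\|B\Delta y^k\|^2=\tfrac1\beta\|q^k\|^2+\ip{q^k}{B\Delta y^k}.
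\]

It remains to bound the cross term. Both $W_k+T_k=2R_k$ and $W_k-T_k$ are positive semidefinite. So for all vectors $u,v$ and all $k\ge0$,
\begin{equation}\label{young}
\ip{u}{T_kv}=\tfrac14\|u+v\|_{T_k}^2-\tfrac14\|u-v\|_{T_k}^2\le\tfrac12\|u\|_{W_k}^2+\tfrac12\|v\|_{W_k}^2 .
\end{equation}
Write $\rho=\rho_{k-1}$. Applying \eqref{mono} to \eqref{opty} at steps $k$ and $k-1$, and adding $\frac\beta2\|B\Delta y^k\|^2$ to both sides, gives the first inequality in
\begin{align}
\ip{q^k}{B\Delta y^k}
&\ge\|\Delta y^k\|_{W_k}^2-\ip{\Delta y^k}{T_{k-1}\Delta y^{k-1}}\nonumber\\
&\ge\tfrac12\|\Delta y^k\|_{W_k}^2-\tfrac\rho2\|\Delta y^{k-1}\|_{W_{k-1}}^2 .\label{two}
\end{align}
The second follows from \eqref{young} at index $k-1$, with $u=\rho^{-1/2}\Delta y^k$ and $v=\rho^{1/2}\Delta y^{k-1}$, and from $\rho^{-1}W_{k-1}\preceq W_k$. Inserting \eqref{two} into \eqref{one} and using $G_k\preceq\rho G_{k-1}$ proves \eqref{key}.
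\end{proof}

\subsection{The global convergence theorem}

\begin{theorem}\label{main}
Let $\{w^k\}$ be generated by \eqref{admm} under Condition~\ref{cond}. If \eqref{N} holds, then $\{w^k\}$ converges to a point of $\Omega^*$. Without \eqref{N}, the sequence is still bounded, and it converges to a point of $\Omega^*$ if and only if $\Delta w^k\to0$.
\end{theorem}

\begin{proof}
Fix any $w^*\in\Omega^*$. By \eqref{key}, $E_k/p_k+D_k/p_k\le E_{k-1}/p_{k-1}$. Since $p_k\to p<\infty$, it follows that
\begin{equation}\label{lim}
E_k(w^*)\ \text{converges}\qquad\text{and}\qquad D_k(w^*)\to0 .
\end{equation}

\emph{The steps.} From $D_k\to0$ and Lemma~\ref{shift}, the vectors $Q\Delta x^k$, $R_0\Delta y^k$, $B\Delta y^k$ and $q^k$ tend to zero. Hence so does $\Delta\la^k$, and by \eqref{optl} so does $A\Delta x^k=\frac1\beta(\Delta\la^{k-1}-\Delta\la^k)-B\Delta y^k$. Thus
\begin{equation}\label{steps}
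Q\Delta x^k,\quad A\Delta x^k,\quad R_0\Delta y^k,\quad B\Delta y^k,\quad\Delta\la^k\ \longrightarrow\ 0 .
\end{equation}
The two matrices in \eqref{N} are $Q+\beta A^\top A$ and $R_0+\frac34\beta B^\top B$. Therefore \eqref{N} implies $\Delta w^k\to0$.

\emph{Boundedness.} By $G_k\succeq G_0/p$ and (d), the quantities $\|x^{k+1}-x^*\|_{S+\Sigma_f}^2$, $\|y^{k+1}-y^*\|^2$ and $\|\la^{k+1}-\la^*\|^2$ are at most a constant times $E_k$. Also $A(x^{k+1}-x^*)=\frac1\beta(\la^k-\la^{k+1})-B(y^{k+1}-y^*)$. So (b) yields a constant $C$ with
\begin{equation}\label{coer}
\|w^{k+1}-w^*\|^2\le C\bigl(E_k(w^*)+E_{k-1}(w^*)\bigr)\qquad(k\ge1).
\end{equation}
In particular, $\{w^k\}$ is bounded.

\emph{Convergence.} Suppose that $\Delta w^k\to0$, which is clearly necessary, and choose a convergent subsequence $w^{k_j+1}\to w^\infty$. The matrices $T_k$, $W_k$ and $G_k$ are bounded by \eqref{var}. Since $\partial f$ and $\partial g$ have closed graphs, passing to the limit in \eqref{opt} shows that $w^\infty\in\Omega^*$. Moreover $E_{k_j}(w^\infty)\to0$, so $E_k(w^\infty)\to0$ by \eqref{lim}. Now \eqref{coer} with $w^*=w^\infty$ gives $w^k\to w^\infty$.
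\end{proof}

\section{VMIP-ADMM on the boundary of Condition \ref{cond}}\label{sec:bdry}

This section shows that \eqref{N} cannot be weakened, describes what remains true without it, and verifies it for the standard choices of proximal terms.

\subsection{Construction of oscillating iterates}

\begin{example}\label{ex}
Take $n=2$, $m=1$, $A=B=(1\ \ 0)$, $b=0$, $\beta=1$ and $f=g=\frac12\|\cdot\|^2$, with $\Sigma_f=\Sigma_g=I$. The origin is a KKT point. Let $S=0$, $T_+^k=0$, $T_-=\frac12I$, $\gamma_k=0$ and $c=\frac14$. Then (a)--(f) hold, and the matrix in (g) is $\frac58B^\top B\succeq0$. The second coordinate of $y^{k+1}$ is the unique minimizer of $\frac12t^2-\frac14(t-y_2^k)^2$, so $y_2^{k+1}=-y_2^k$. If $y_2^0\ne0$, the iterates do not converge, although all hypotheses of \cite[Theorem 2.9]{GY} hold.
\end{example}

The same oscillation is possible whenever \eqref{N} fails.

\begin{proposition}\label{sharp}
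Suppose that $A$, $B$, $\beta$, $\Sigma_f$, $\Sigma_g$, $S$ and $\{T_k\}$ satisfy Condition~\ref{cond} but not \eqref{N}. Let $f=\frac12\|\cdot\|_{\Sigma_f}^2$, $g=\frac12\|\cdot\|_{\Sigma_g}^2$ and $b=0$. Then \eqref{mono} holds and $0\in\Omega^*$, but \eqref{admm} fails to converge from some starting point.
\end{proposition}

\begin{proof}
The first two assertions are clear. Since $Q,R_0\succeq0$ and \eqref{N} fails, there is a pair $(u,v)\ne(0,0)$ with $Qu=0$, $Au=0$, $R_0v=0$ and $Bv=0$. By \eqref{var}, $R_kv=0$ for all $k$. Hence $-2Su=\Sigma_fu$ and $-2T_kv=\Sigma_gv$. The sequence $w^k=(-1)^k(u,v,0)$ has $\Delta w^k=2w^{k+1}$, and so it satisfies \eqref{opt}. By (b) and (d), the subproblems are strictly convex quadratic programs. This sequence is therefore the one generated by \eqref{admm} from $w^0=(u,v,0)$.
\end{proof}

\subsection{Convergence of the midpoints}

Averaging two consecutive iterates removes the oscillation for every admissible $f$ and $g$. The proof combines \eqref{lim} with the classical arguments of Minty \cite{Minty} and Opial \cite{Opial}. A related observation, that $x^{k+2}-x^k\to0$ for the Chambolle--Pock method at its critical step size, is made in \cite{BUG}.

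\begin{theorem}\label{mid}
Let $\{w^k\}$ be generated by \eqref{admm} under Condition~\ref{cond}. Then $\bar w^k$ converges to a point $(\hat x,\hat y,\hat\la)\in\Omega^*$. Moreover, $(Ax^k,By^k,\la^k)\to(A\hat x,B\hat y,\hat\la)$.
\end{theorem}

\begin{proof}
The set $\Omega^*$ is the zero set of the operator
\[
F(w)=\bigl(\partial f(x)-A^\top\la\bigr)\times\bigl(\partial g(y)-B^\top\la\bigr)\times\{Ax+By-b\}.
\]
This is the sum of the subdifferential of a closed proper convex function and an everywhere defined monotone affine map, so it is maximal monotone \cite[Theorem 20.25 and Corollary 25.5]{BC}. By \eqref{opt},
\[
v^{k+1}:=\bigl(\beta A^\top B\Delta y^k-S\Delta x^k,\ -T_k\Delta y^k,\ -\tfrac1\beta\Delta\la^k\bigr)\in F(w^{k+1}).
\]

Let $\hat w$ be a cluster point of the bounded sequence $\{\bar w^k\}$. Since $D_k(w^*)\to0$, we have $R_k\Delta y^k\to0$ and $\Sigma\bar w^k\to\Sigma w^*$, and the latter limit must equal $\Sigma\hat w$. Substitute $S=Q-\frac12\Sigma_f$ and $T_k=R_k-\frac12\Sigma_g-\frac\beta4B^\top B$ into $v^{k+1}$. By \eqref{steps},
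\[
v^{k+1}=\tfrac12\Sigma\Delta w^k+o(1)=\Sigma(w^{k+1}-\bar w^k)+o(1)=\Sigma(w^{k+1}-\hat w)+o(1).
\]
Fix $w$ and $v\in F(w)$. By \eqref{mono}, $\ip{v-v^k}{w-w^k}\ge\|w-w^k\|_\Sigma^2$. As $\{w^k\}$ is bounded, this gives
\[
\liminf_{k\to\infty}\ \ip{v-\Sigma(w-\hat w)}{w-w^k}\ge0 .
\]
The expression is affine in $w^k$, so the same holds with $\bar w^k$ in place of $w^k$. Along a subsequence tending to $\hat w$, we get $\ip{v}{w-\hat w}\ge\|w-\hat w\|_\Sigma^2\ge0$. Maximality now gives $0\in F(\hat w)$, that is, $\hat w\in\Omega^*$.

Next let $w'$ and $w''$ be two cluster points of $\{\bar w^k\}$. By \eqref{var}, the positive semidefinite matrices $G_k/p_k$ are nonincreasing, so $G_k$ converges to some $G\succeq G_0/p$. By \eqref{lim}, the sequence
\[
E_k(w'')-E_k(w')=2\ip{w^{k+1}}{G(w'-w'')}+\|w''\|_G^2-\|w'\|_G^2+o(1)
\]
converges. Hence $\ip{\bar w^k}{G(w'-w'')}$ converges as well. Comparing its limits along the two subsequences gives $\|w'-w''\|_G^2=0$. Thus $\la'=\la''$ and $\|x'-x''\|_{S+\Sigma_f}^2=0$, and $y'=y''$ by (d). Feasibility gives $Ax'=Ax''$, so $x'=x''$ by (b). Therefore $\{\bar w^k\}$ converges. The last assertion follows from \eqref{steps}.
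\end{proof}

\subsection{Discussion of (\ref{N}) for the BFGS update and other proximal terms}

Assume Condition~\ref{cond}. If $S\succeq0$, as in the description of the method in \cite[Section 1]{GY}, then the first inequality in \eqref{N} follows from (b). The second follows from (d) if $\Sigma_g=0$ or $T_0\succeq0$. By \eqref{Rpos}, it also holds whenever $T_+^0+B^\top B\succ0$.

The last criterion covers both constructions in \cite[Section 3]{GY}.
\begin{itemize}
\item In the BFGS construction, $g$ is quadratic, $M=\nabla^2g+\beta B^\top B$ and $T_k=B_k-M$, where $B_k$ is the quasi-Newton matrix. Condition~\ref{cond} is verified there with $T_+^k=B_k-\tau M$ and $B_0\succeq\tau(M+\delta I)$, where $\delta>0$ and $\tau\in(\frac34,1)$. Thus $T_+^0\succeq\tau\delta I\succ0$.
\item For the linearized method of \cite{HMY}, one has $T_+^0=\tau(rI-\beta B^\top B)\succ0$.
\end{itemize}
So, with $S\succeq0$, the correction does not affect either application.

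\section{Conclusions}\label{sec:concl}

The conditions of Gu and Yamashita make $T_k+\frac12\Sigma_g+\frac\beta4B^\top B$ a positive semidefinite metric of summable variation. Working with this matrix reduces the convergence analysis of VMIP-ADMM to one contraction inequality. Among the matrices allowed by those conditions, \eqref{N} characterizes the ones for which the iterates converge on every admissible problem and from every starting point. For all the others, the midpoints of consecutive iterates still converge to a KKT point.

Like \cite{GY}, this paper treats only the unit multiplier step. We have not examined whether a similar shift shortens the analysis for other multiplier steps or for the Peaceman--Rachford scheme of \cite{GJH}.

\begin{thebibliography}{99}

\bibitem{BUG}
S.~Banert, M.~Upadhyaya, and P.~Giselsson, \emph{The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$}, arXiv:2309.03998, 2023.

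\bibitem{BC}
H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{Boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, \emph{Distributed optimization and statistical learning via the alternating direction method of multipliers}, Found. Trends Mach. Learn., 3 (2011), pp.~1--122.

\bibitem{CV}
P.~L.~Combettes and B.~C.~V\~u, \emph{Variable metric quasi-Fej\'er monotonicity}, Nonlinear Anal., 78 (2013), pp.~17--31.

\bibitem{FPST}
M.~Fazel, T.~K.~Pong, D.~Sun, and P.~Tseng, \emph{Hankel matrix rank minimization with applications to system identification and realization}, SIAM J. Matrix Anal. Appl., 34 (2013), pp.~946--977.

\bibitem{GM76}
D.~Gabay and B.~Mercier, \emph{A dual algorithm for the solution of nonlinear variational problems via finite element approximation}, Comput. Math. Appl., 2 (1976), pp.~17--40.

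\bibitem{GM75}
R.~Glowinski and A.~Marroco, \emph{Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires}, RAIRO Anal. Num\'er., 9 (1975), pp.~41--76.

\bibitem{GJH}
Y.~Gu, B.~Jiang, and D.~Han, \emph{An indefinite-proximal-based strictly contractive Peaceman--Rachford splitting method}, arXiv:1506.02221, revised version.

\bibitem{GYbfgs}
Y.~Gu and N.~Yamashita, \emph{An alternating direction method of multipliers with the BFGS update for structured convex quadratic optimization}, arXiv:1903.02270, 2019.

\bibitem{GY}
Y.~Gu and N.~Yamashita, \emph{Alternating direction method of multipliers with variable metric indefinite proximal terms for convex optimization}, arXiv:1906.12112, version of June 2019.

\bibitem{HLHY}
B.~He, L.-Z.~Liao, D.~Han, and H.~Yang, \emph{A new inexact alternating directions method for monotone variational inequalities}, Math. Program., 92 (2002), pp.~103--118.

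\bibitem{HMY}
B.~He, F.~Ma, and X.~Yuan, \emph{Optimally linearizing the alternating direction method of multipliers for convex programming}, Comput. Optim. Appl., 75 (2020), pp.~361--388.

\bibitem{LST}
M.~Li, D.~Sun, and K.-C.~Toh, \emph{A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization}, SIAM J. Optim., 26 (2016), pp.~922--950.

\bibitem{LY}
Y.~Li and M.~Yan, \emph{On the improved conditions for some primal-dual algorithms}, arXiv:2201.00139, 2022.

\bibitem{MCJH}
Y.~Ma, X.~Cai, B.~Jiang, and D.~Han, \emph{Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM}, arXiv:2301.02984, 2023.

\bibitem{Minty}
G.~J.~Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962), pp.~341--346.

\bibitem{Opial}
Z.~Opial, \emph{Weak convergence of the sequence of successive approximations for nonexpansive mappings}, Bull. Amer. Math. Soc., 73 (1967), pp.~591--597.

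\end{thebibliography}

\end{document}
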